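\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathscr K}
\newcommand{\D}{\mathscr D}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}

\begin{document}

\title[Universal strategies in risk-sensitive games]{Universal optimal strategies in zero-sum games with risk-sensitive average cost criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a player must know a zero-sum stochastic game in order to play it optimally under the risk-sensitive average criterion. The maximizer need not. One strategy guarantees her the lower value in every irreducible game on a countable state space that satisfies a Lyapunov condition. The minimizer has no such strategy. We then determine what ignorance costs the maximizer over $T$ stages. For almost every finite game the answer is $\frac d2\ln T$ to first order, where $d$ counts the free probabilities in her optimal stationary strategy. On a countable state space the worst-case answer is an explicit multiple of $\sum_j(\ln T-\kappa(j))^+$, where $\kappa$ is the excess of the Lyapunov drift over the cost. The strategies attaining these rates use neither the payoffs nor the opponent's actions.
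\end{abstract}

\maketitle

\section{INTRODUCTION}

This article concerns discrete-time zero-sum stochastic games on a countable state space. Player 1 (he) minimizes, and player 2 (she) maximizes, the growth rate of the expected exponential of the accumulated cost. Ghosh, Golui, Pal and Pradhan \cite{GGPP} treat such games with possibly unbounded cost under a Lyapunov condition, and describe the stationary saddle points as the mini-max selectors of a Shapley equation. To play a selector one has to know the cost and the transition kernel. We ask whether this knowledge is needed once history-dependent strategies are admitted, and how much it is worth.

The question is suggested by the method of \cite{GGPP}. The Dirichlet eigenvalues used there approximate the game from below, and each involves only finitely many states. So the nearly optimal stationary strategies of player 2 contain an open set. A random guess falls in this set with positive probability, and a constant factor does not affect a growth rate. This leads to a single strategy of player 2 that guarantees the lower value in all games at once (Theorem \ref{T:univ}).

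Our main results identify the price of guessing. Let the regret $R_T$ be the amount by which her guaranteed log-expected payoff over $T$ stages falls short of $T$ times the lower value. A fully informed player has bounded regret in the cases below. For an uninformed player with $m$ actions we prove the following.
\begin{enumerate}
\item In finite games with positive transition probabilities, an urn strategy has regret at most $\frac d2\ln T+O(1)$. Here $d$ is the total dimension of the faces carrying her optimal stationary strategy. No strategy has a smaller constant on a set of games of positive Lebesgue measure (Theorem \ref{T:finite}).
\item In \cite{GGPP} the difference $\kappa$ between the drift rate and the cost is only required to be norm-like. If it grows regularly, it determines the optimal worst-case regret, which is asymptotic to
\[
\frac{k-1}{2}\sum_{j}\big(\ln T-\kappa(j)\big)^+ .
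\]
Here $k$ is the smaller of the two players' numbers of actions. Knowing the cost function does not reduce this (Theorem \ref{T:count}(i)).
\item In (1) and (2) the cost of the realized actions is charged. In the criterion of \cite{GGPP}, the cost is averaged over the mixed actions before it is exponentiated. Under that convention, with one public lottery and a sufficiently rich action space for player 1, the optimal constant doubles to $m-1$ (Theorem \ref{T:count}(ii)).
\end{enumerate}
In contrast, player 1 loses at a linear rate even if only two kernels are possible (Proposition \ref{P:min}).

Zero-sum risk-sensitive average games with known data are studied in \cite{BG}, \cite{BR}, \cite{GGPP}, and algorithms for finite games are given in \cite{CGGZ}. For adaptive risk-sensitive control with one controller see \cite{DPS}. Regret in risk-sensitive games is considered in \cite{FX}, where the exponential is taken separately in each episode and the regret grows like the square root of the number of episodes. Risk-neutral repeated games with unknown payoffs go back to \cite{Ban}, \cite{Meg}. Rates are obtained in \cite{SS}, \cite{OLO}, and our notion of regret is modelled on that of \cite{SS}. In these works the player learns from observed payoffs. We know of no earlier result on universal strategies, or their regret, for risk-sensitive average games.

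Our upper bounds borrow from universal coding and portfolio selection. The mixture is that of Krichevsky and Trofimov \cite{KT}, used state by state as in \cite{CO}, and one volume estimate comes from \cite{BK}. Statement (1) is modelled on Rissanen's theorem \cite{Ris}, and the sum in (2) is akin to the redundancy of envelope classes \cite{BGG}, \cite{Bon}. The lower bounds of coding theory do not apply directly, because an opponent who exploits a wrong guess may reveal the game by doing so. We construct exploiting strategies for which, after a change of measure, the law of the play does not depend on the unknown parameter.

The article is organized as follows. Section 2 describes the model. Section 3 treats the Dirichlet eigenvalue problems and derives two finite-horizon estimates. The universal strategy is constructed in Section 4, and the optimal regret is determined in Section 5. Section 6 contains an example and Section 7 some closing remarks.

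\section{The game model}

A game is a collection
\[
G=\{S,\ (U(i),V(i),\,i\in S),\ P(\cdot|i,u,v),\ c(i,u,v)\}.
\]
The state space $S$ is $\{0,1,2,\dots\}$ or a finite initial segment of it. The action spaces $U(i)$ and $V(i)$ of players 1 and 2 are nonempty compact metric spaces. The transition probabilities $P(j|i,u,v)$ and the cost $c(i,u,v)\ge0$ are continuous in $(u,v)$. Both are extended to mixed actions $(\mu,\nu)\in\mathcal P(U(i))\times\mathcal P(V(i))$ by integration.

The history at time $t$ is $h_t=(X_0,u_0,v_0,\dots,X_t)$. Admissible strategies $\pi^1\in\Pi^1_{ad}$ and $\pi^2\in\Pi^2_{ad}$ assign to it, measurably, mixed actions $\mu_t$ and $\nu_t$. The actions $u_t\sim\mu_t$ and $v_t\sim\nu_t$ are drawn independently, and then $X_{t+1}\sim P(\cdot|X_t,u_t,v_t)$. Thus a strategy can be used in every game with the same state and action spaces. The stationary strategies of player 2 form the compact metrizable space $\Pi^2_{SM}=\prod_i\mathcal P(V(i))$.

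\noindent\textbf{Notations:} We write $E_i^{\pi^1,\pi^2}$ for the expectation from the initial state $i$, and put
\[
\bar c(i)=\max_{u,v}c(i,u,v),\qquad Pf(i,u,v)=\sum_jP(j|i,u,v)f(j).
\]
For a horizon $T$, let $N_j=\#\{t<T:X_t=j\}$. The simplex of probability vectors in $\mathbb R^k$ is $\Delta_k$, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes positive constants that may depend on the game and the initial state, but not on $T$ or on the strategies.

\noindent\textbf{Ergodic cost criterion:} Two conventions for the stage cost are in use:
\[
\text{(R)}\quad c_t=c(X_t,u_t,v_t),\qquad\qquad \text{(A)}\quad c_t=c(X_t,\mu_t,\nu_t).
\]
The realized cost (R) is used in \cite{CGGZ} and the averaged cost (A) in \cite{GGPP}. They agree when $c$ depends only on the state. A statement that names no convention holds for both. We absorb the risk parameter $\theta>0$ into $c$ and set
\[
Z_T=\exp\sum_{t<T}c_t,\qquad \mathscr J^{\pi^1,\pi^2}(i)=\limsup_{T\to\infty}\frac1T\ln E_i^{\pi^1,\pi^2}[Z_T].
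\]
The lower value is $\mathscr L(i)=\sup_{\pi^2}\inf_{\pi^1}\mathscr J^{\pi^1,\pi^2}(i)$. For $f\ge0$ let
\[
H_i(\mu,\nu;f)=\begin{cases}\iint e^{c(i,u,v)}Pf(i,u,v)\,\mu(du)\nu(dv)&\text{under (R)},\\[2pt] e^{c(i,\mu,\nu)}Pf(i,\mu,\nu)&\text{under (A)}.\end{cases}
\]
Then $E[e^{c_t}f(X_{t+1})\,|\,h_t]=H_{X_t}(\mu_t,\nu_t;f)$. The Shapley operator
\[
\T f(i)=\max_\nu\min_\mu H_i(\mu,\nu;f)
\]
is monotone and positively homogeneous. A stationary strategy attaining the outer maximum at every state is a \emph{maximizing selector} for $f$.

\begin{assumption}\label{A}
(i) The state process is irreducible under every pair of stationary strategies.

(ii) There are a function $\W\ge1$, a nonempty finite set $\K$, and constants $\beta\in(0,1)$ and $b>0$ such that $P\W(i,\cdot,\cdot)$ is finite and continuous, and
\begin{equation}\label{drift}
\overline\W(i):=e^{\bar c(i)}\max_{u,v}P\W(i,u,v)\le\beta\W(i)+bI_\K(i)\qquad\forall i\in S.
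\end{equation}
\end{assumption}

This assumption is in force throughout. It follows from Assumptions 2.1 and 2.2 of \cite{GGPP}, in both their bounded and unbounded cases. By Dini's theorem the series $P\W(i,u,v)$ converges uniformly in $(u,v)$. Hence $H_i(\cdot,\cdot;f)$ is continuous when $0\le f\le\W$. Also $\T f_n\to\T f$ pointwise whenever $f_n\to f$ pointwise and $0\le f_n\le\W$.

\begin{definition}
A function $\kappa:S\to[0,\infty)$ is norm-like if $n(s):=\#\{j:\kappa(j)\le s\}$ is finite for all $s$. Such a function is a \emph{margin} of the game if Assumption \ref{A} holds with some $\W$ for which
\[
\overline\W\le Ce^{-\kappa}\W .
\]
It is \emph{regular} if it is nondecreasing and $n(2s)\le Cn(s)$ for large $s$. We put
\[
\Lambda(T)=\sum_{j\in S}\big(\ln T-\kappa(j)\big)^+=\int_0^{\ln T}n(s)\,ds .
\]
\end{definition}

\begin{remark}
(1) Under Assumption 2.1(b) of \cite{GGPP}, with drift rate $\tilde\ell$, the function $(\tilde\ell-\bar c)^+$ is a margin. For finite $S$ one may take $\kappa=0$, so that $\Lambda(T)=|S|\ln T$. For infinite $S$ and $a,\alpha>0$, the function $\kappa(j)=aj^\alpha$ is regular and $\Lambda(T)\sim\frac{\alpha}{\alpha+1}a^{-1/\alpha}(\ln T)^{1+1/\alpha}$.

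(2) We have $\Lambda(T)\ge\frac12n(\frac12\ln T)\ln T$. So for regular $\kappa$, large $T$ and $0<\eps<1$,
\begin{equation}\label{reg}
\begin{gathered}
n(\ln T)\le(\ln T)^C,\qquad n(2\ln T)\ln T\le C\Lambda(T),\\
|\Lambda(T^{1\pm\eps})-\Lambda(T)|\le C\eps\Lambda(T).
\end{gathered}
\end{equation}

(3) Under (A) the function $H_i$ need not be convex in $\mu$. We therefore do not use the minimax interchange made in \cite{GGPP}, and work with the lower value.
\end{remark}

\section{Dirichlet eigenvalue problems}

We obtain an eigenpair of $\T$ by the exhaustion scheme of \cite{BP}, \cite{GGPP}. A small modification removes the need for a state that leads to all others in one step. Let $\D_n=S\cap\{0,\dots,n\}$, with $n$ so large that $\K\subset\D_n$.

\begin{lemma}\label{L:eig}
There are $\rho^*\ge0$ and $0<\psi\le\W$ with $\T\psi=e^{\rho^*}\psi$. Moreover, along a subsequence there are numbers $\rho_n\to\rho^*$ and functions $\psi_n\ge0$, vanishing off $\D_n$ and converging pointwise to $\psi$, such that $\T\psi_n=e^{\rho_n}\psi_n$ on $\D_n$.
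\end{lemma}

\begin{proof}
Fix $\lambda\in(\beta,1)$. For $f\in\mathbb R_+^{\D_n}$, extended by zero, let $\T_nf$ be the restriction of $\max\{\T f,\lambda I_\K f\}$ to $\D_n$. Apply Brouwer's theorem to $f\mapsto(\T_nf+\eps)/\|\T_nf+\eps\|_1$ on the unit simplex. This gives $f>0$ and $r$ with $\T_nf+\eps=rf$, and evaluation at a point of $\K$ shows that $r\ge\lambda$. Letting $\eps\to0$ along a subsequence, we get $\psi_n\ne0$ and $r_n\ge\lambda$ with $\T_n\psi_n=r_n\psi_n$.

Scale $\psi_n$ so that $\psi_n\le\W$, with equality at some state $i_n$. If $i_n\notin\K$, then \eqref{drift} gives $r_n\le\beta$, which is false. So $i_n\in\K$, and $r_n\le1+b$. Along a subsequence, $r_n\to r$ and $\psi_n\to\psi\ne0$, where
\[
r\psi=\max\{\T\psi,\lambda I_\K\psi\}.
\]
Take any stationary $\pi^2$, let $\pi^1(i)$ minimize $H_i(\cdot,\pi^2(i);\psi)$, and let $\tilde P$ be the resulting transition matrix. Since $c\ge0$, we have $\tilde P\psi\le r\psi$. Irreducibility gives $\psi>0$, and then $\tilde P^t(i,i)\le r^t$. By \eqref{drift} and Foster's criterion $\tilde P$ is recurrent, so $r\ge1$. Thus $r>\lambda$, and $r_n>\lambda$ for large $n$, so the second entry of each maximum can be dropped. Put $\rho^*=\ln r$ and $\rho_n=\ln r_n$.
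\end{proof}

We shall see in Theorem \ref{T:univ} that $\rho^*$ is the lower value. For a fixed initial state $i$, define the \emph{regret} of $\pi^2$ by
\[
R_T(\pi^2)=R_T(\pi^2;G)=T\rho^*-\inf_{\pi^1\in\Pi^1_{ad}}\ln E_i^{\pi^1,\pi^2}[Z_T].
\]

\begin{lemma}\label{L:reply}
\textup{(i)} For every $\pi^2$ there is $\pi^1$ with $E_i^{\pi^1,\pi^2}[Z_T]\le Ce^{T\rho^*}$ for all $T$. In particular $\mathscr L(i)\le\rho^*$ and $R_T(\pi^2)\ge-C$.

\textup{(ii)} Suppose that $\T\phi=r\phi$, where $\phi>0$ is bounded and bounded away from zero. Then $r=e^{\rho^*}$, and $R_{T'}(\pi^2)\ge R_T(\pi^2)-C$ whenever $T'\ge T$.
\end{lemma}

\begin{proof}
(i) Let $\mu_t$ be a measurable minimizer of $H_{X_t}(\cdot,\nu_t;\psi)$. We call this the $\psi$-reply. It gives $E[Z_t\psi(X_t)]\le e^{t\rho^*}\psi(i)$. With $b'=b/\min_\K\psi$, \eqref{drift} implies
\begin{equation}\label{drift2}
H_j(\mu,\nu;\W)\le\beta\W(j)+b'\psi(j).
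\end{equation}
Hence $w_t=E[Z_t\W(X_t)]$ satisfies $w_{t+1}\le\beta w_t+b'\psi(i)e^{t\rho^*}$. Since $\beta<1\le e^{\rho^*}$, we get $E[Z_T]\le w_T\le Ce^{T\rho^*}$.

(ii) A maximizing selector for $\phi$ guarantees $E[Z_T]\ge r^T/C$, so $r\le e^{\rho^*}$ by (i). Some multiple of $\psi_n$ touches $\phi$ from below, and monotonicity of $\T$ at the contact point gives $e^{\rho_n}\le r$. Thus $r=e^{\rho^*}$. Finally, if player 1 follows any strategy up to time $T$ and the $\phi$-reply afterwards, then $E[Z_{T'}]\le(\sup\phi/\inf\phi)\,r^{T'-T}E[Z_T]$.
\end{proof}

The next lemma shows that player 2 collects a fixed fraction of her payoff on plays that rarely visit states of large margin. It uses a controlled version of the twisted chain of \cite{BM}.

\begin{lemma}\label{L:occ}
Let $\kappa$ be a margin, let $\psi$ be constructed from the corresponding $\W$, and let $\pi^{*2}$ be a maximizing selector for $\psi$. There are $L\ge1$ and $\delta>0$ such that, for all $T\ge1$ and $\pi^1\in\Pi^1_{ad}$,
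\[
E_i^{\pi^1,\pi^{*2}}[Z_TI_{\Omega_T}]\ge\delta e^{T\rho^*},\qquad \Omega_T:=\{N_j\le LTe^{-\kappa(j)}\ \ \forall j\in S\}.
\]
\end{lemma}

\begin{proof}
Define a probability $\hat P$ on histories of length $T$ by the density
\begin{equation}\label{dens}
\prod_{t<T}\frac{e^{c_t}\psi(X_{t+1})}{H_{X_t}(\mu_t,\nu_t;\psi)}\ \le\ e^{-T\rho^*}Z_T\frac{\psi(X_T)}{\psi(i)},
\end{equation}
where $\nu_t=\pi^{*2}(X_t)$. Let $\Phi=\W/\psi$. By \eqref{drift2},
\[
\hat E[\Phi(X_{t+1})\,|\,h_t]=\frac{H_{X_t}(\mu_t,\nu_t;\W)}{H_{X_t}(\mu_t,\nu_t;\psi)}\le\beta\Phi(X_t)+b'.
\]
Also $\psi\le\T\psi\le\overline\W\le Ce^{-\kappa}\W$, that is, $e^\kappa\le C\Phi$. So there is $L\ge1$, independent of $T$ and $\pi^1$, with $\hat E[e^{\kappa(X_t)}]\le L/4$ for all $t\le T$. By Markov's inequality the event
\[
\Big\{\sum_{t<T}e^{\kappa(X_t)}\le LT,\quad e^{\kappa(X_T)}\le L\Big\}
\]
has $\hat P$-probability at least $1/2$. It is contained in $\Omega_T$, and on it $\psi(X_T)\le C$ because $\kappa$ is norm-like. The claim follows from \eqref{dens}.
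\end{proof}

Thus, in a game with a margin, $R_T(\pi^2)$ is up to $O(1)$ the loss of $\pi^2$ relative to the best strategy of a player who knows both the game and the horizon.

\section{Existence of universal optimal strategies}

\begin{thm}\label{T:univ}
Given $S$ and $(V(i))_{i\in S}$, there is an admissible strategy $\sigma^0$ of player 2, depending only on the states and on her own actions, with the following property. In every game satisfying Assumption \ref{A}, and for every $i\in S$,
\[
\lim_{T\to\infty}\frac1T\inf_{\pi^1\in\Pi^1_{ad}}\ln E_i^{\pi^1,\sigma^0}[Z_T]=\rho^*=\mathscr L(i).
\]
In particular, $\sigma^0$ is optimal in every such game that has a value.
\end{thm}

\begin{proof}
By Lemma \ref{L:reply}(i) it suffices to show that the lower limit is at least $\rho^*$. Fix a dense sequence $(\xi_l)_{l\ge1}$ in $\Pi^2_{SM}$.

Consider a game, a state $i_1$ and $\eps>0$. Choose $n$ with $\rho_n>\rho^*-\eps$ and $\psi_n(i_1)>0$. The finitely many conditions
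\[
\min_\mu H_j(\mu,\xi(j);\psi_n)>e^{\rho^*-\eps}\psi_n(j)\qquad\text{whenever }\psi_n(j)>0
\]
define a nonempty open subset of $\Pi^2_{SM}$. It contains some $\xi_l$. Under $\xi_l$ the process $e^{-t(\rho^*-\eps)}Z_t\psi_n(X_t)$ is a submartingale. Since $\psi_n$ is bounded,
\begin{equation}\label{open}
\inf_{\pi^1}E_{i_1}^{\pi^1,\xi_l}[Z_T]\ge C^{-1}e^{T(\rho^*-\eps)}\qquad\forall T.
\end{equation}
If every $V(j)$ is a singleton, this proves the theorem.

Otherwise fix a state $i_1$ with two distinct actions $v',v''$, and a stationary $\xi_0$ with $\xi_0(i_1)=\frac12(\delta_{v'}+\delta_{v''})$. The strategy $\sigma^0$ starts by following $\xi_0$. If its first use of $v''$ at $i_1$ occurs on the $l$-th visit to $i_1$, it switches permanently to $\xi_l$ on the $(l+1)$-th visit. We claim that for each game, $i$ and $l$, there are $t_0$ and $\delta_0>0$ such that, for every $\pi^1$, the switch to $\xi_l$ occurs by time $t_0$ with probability at least $\delta_0$.

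Put $g_0=I_{\{i_1\}}$, $g_{t+1}(i_1)=1$, and $g_{t+1}(j)=\min_uPg_t(j,u,\xi_0(j))$ for $j\ne i_1$. Then $g_t(j)$ is nondecreasing in $t$. It bounds from below the probability under $\xi_0$ of reaching $i_1$ from $j$ within $t$ steps, whatever player 1 does. Let $S_0=\{j:g_t(j)=0\ \forall t\}$. For $j\in S_0$ the compact sets $\{u:Pg_t(j,u,\xi_0(j))=0\}$ are nonempty and decreasing. An action in their intersection keeps the chain in $S_0$. As $i_1\notin S_0$, irreducibility forces $S_0=\emptyset$.

By Dini's theorem there is a finite set $S_1\ni i$ with $P(S_1|i_1,u,v)\ge\frac12$ for all $u,v$. Choose $t_1$ with $\delta_1:=\min_{S_1}g_{t_1}>0$. At any visit to $i_1$ before the switch, the conditional probability that player 2 uses a prescribed one of $v',v''$ and that the chain returns within $t_1+1$ steps is at least $\delta_1/4$. The claim follows with $t_0=(l+1)(t_1+1)$ and $\delta_0=\delta_1(\delta_1/4)^l$.

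Since $c\ge0$, we may discard all costs except those of the $T-t_0$ stages that begin at the switch. Then \eqref{open} gives
\[
\inf_{\pi^1}E_i^{\pi^1,\sigma^0}[Z_T]\ge\delta_0C^{-1}e^{(T-t_0)(\rho^*-\eps)},\qquad T\ge t_0 .
\]
As $\eps$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
Under (R) the function $H_i$ is bilinear. By the minimax theorem, the $\psi$-reply in Lemma \ref{L:reply}(i) can then be replaced by one stationary strategy $\pi^{*1}$. So the value exists and $(\pi^{*1},\sigma^0)$ is a saddle point.
\end{remark}

\section{The optimal regret}

From now on $U(i)=U$ and $V(i)=V=\{1,\dots,m\}$ for all $i$, and $k:=\min\{|U|,m\}\ge2$. The initial state is fixed. We use two strategies of player 2.

\noindent\textbf{The urn strategy $\sigma$.} Choose a nonempty subset of $V$ uniformly at random, and let $\xi\in\Delta_m$ have the Dirichlet$(\frac12,\dots,\frac12)$ law on that subset. For a word $w=w_1\cdots w_N$ over $V$ put $Q(w)=E\prod_l\xi(w_l)$. If $w$ lists the earlier actions of player 2 at the current state, then $\sigma$ plays $v$ with probability $Q(wv)/Q(w)$.

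\noindent\textbf{The lottery strategy $\bar\sigma$.} Before play begins, draw independent uniform points $\xi(j)\in\Delta_m$, $j\in S$, and then follow the stationary strategy $\xi$. To accommodate this we allow a \emph{public signal}: a uniform random variable, drawn once and included in all histories of both players. The proof of Lemma \ref{L:reply} is unaffected, so the signal does not change the lower value.

For finite $S$ and $U$, let $\mathcal G$ be the set of games with all $P(j|i,u,v)>0$, equipped with Lebesgue measure on the data $(c,P)$. In such a game the positive eigenfunction is unique up to a factor. Indeed, the eigenvalue is unique by Lemma \ref{L:reply}(ii), and $\phi\le\phi'$ with $\phi\ne\phi'$ implies $\T\phi<\T\phi'$ at every state. Define
\[
d(G)=\min_{\pi^{*2}}\sum_{j\in S}\big(|\operatorname{supp}\pi^{*2}(j)|-1\big),
\]
the minimum being over the maximizing selectors for this eigenfunction.

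\begin{thm}\label{T:finite}
Let $S$ and $U$ be finite, and use convention \textup{(R)}.
\begin{enumerate}
\item[(i)] For every $G\in\mathcal G$, $\ R_T(\sigma;G)\le\frac12d(G)\ln T+O(1)$.
\item[(ii)] For every $\pi^2\in\Pi^2_{ad}$ and almost every $G\in\mathcal G$,
\[
\liminf_{T\to\infty}\frac{R_T(\pi^2;G)}{\ln T}\ge\frac{d(G)}2 .
\]
\end{enumerate}
\end{thm}

An exceptional set in (ii) is unavoidable, since a maximizing selector of $G$ has bounded regret in $G$.

\begin{thm}\label{T:count}
Let $|S|\ge2$, let $\kappa$ be regular, and let $0<\eps<1$.
\begin{enumerate}
\item[(i)] Under \textup{(R)}, every game with margin $\kappa$ satisfies
\[
\limsup_{T\to\infty}\frac{R_T(\sigma)}{\Lambda(T)}\le\frac{k-1}2 .
\]
Conversely, for every $\pi^2$ there is a game with margin $\kappa$ and cost $c(i,u,v)=I_{\{1\}}(i)\ln2$ in which, under either convention,
\[
\liminf_{T\to\infty}\frac{R_T(\pi^2)}{\Lambda(T)}\ge(1-\eps)\frac{k-1}2 .
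\]
\item[(ii)] Under \textup{(A)}, every game with margin $\kappa$ and $\ln(1+\bar c(j))=o(\kappa(j))$ as $j\to\infty$ satisfies
\[
\limsup_{T\to\infty}\frac{R_T(\bar\sigma)}{\Lambda(T)}\le m-1 .
\]
Conversely, if $U=\Delta_m$, then for every $\pi^2$ there is a game with margin $\kappa$ and $0\le c\le4$ in which
\[
\liminf_{T\to\infty}\frac{R_T(\pi^2)}{\Lambda(T)}\ge(1-\eps)(m-1).
\]
\end{enumerate}
Both converses hold with or without a public signal. The games in them have a value and positive transition probabilities.
\end{thm}

The growth condition on $\bar c$ is void when $S$ is finite. We now prove these two theorems, beginning with the upper bounds. We use the following theorem of Shapley and Snow \cite{ShSn}: \emph{a finite matrix game with positive entries has a nonsingular square submatrix $M'$ such that $\mathbf 1^{\top}M'^{-1}$ and $M'^{-1}\mathbf 1$, normalized and extended by zero, are optimal strategies of the row and column players.}

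\begin{lemma}\label{L:upper}
The upper bounds in Theorems \ref{T:finite} and \ref{T:count} hold.
\end{lemma}

\begin{proof}
Take $\pi^{*2}$, $L$ and $\Omega_T$ from Lemma \ref{L:occ}, and let $J=\{j:\kappa(j)\le\ln(LT)\}$. On $\Omega_T$ we have $N_j=0$ for $j\notin J$.

\emph{Convention \textup{(R)}.} Suppose that $\nu\in\Delta_m$ has a support $F$ of size $d+1$. For every word $w$ of length $N\ge1$,
\begin{equation}\label{KT}
Q(w)\ge C^{-1}N^{-d/2}\prod_l\nu(w_l),
\end{equation}
with $C$ depending only on $m$. This is the estimate of \cite{KT}. To check it, we may assume that $w$ is a word over $F$, with letter counts $n_v$. The Dirichlet mixture on $F$ gives it the weight
\[
\frac{\Gamma(\frac{d+1}2)}{\Gamma(N+\frac{d+1}2)}\prod_{v\in F}\frac{\Gamma(n_v+\frac12)}{\Gamma(\frac12)}\ \ge\ C^{-1}N^{-d/2}\prod_{v\in F}\Big(\frac{n_v}N\Big)^{n_v}
\]
by Stirling's formula, and the last product is at least $\prod_l\nu(w_l)$.

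Let $d_j=|\operatorname{supp}\pi^{*2}(j)|-1$ and fix $\pi^1$. By \eqref{KT}, the law of $h_T$ under $(\pi^1,\sigma)$ dominates the law under $(\pi^1,\pi^{*2})$ multiplied by $\prod_{j:N_j\ge1}C^{-1}N_j^{-d_j/2}$. Under (R), $Z_T$ is the same function of $h_T$ for both pairs. So Lemma \ref{L:occ} yields
\[
R_T(\sigma)\le\sum_{j\in J}\frac{d_j}2\big(\ln(LT)-\kappa(j)\big)+C|J|+C .
\]
With $\kappa=0$ this is Theorem \ref{T:finite}(i). In general we can choose $\pi^{*2}$ with all $d_j\le k-1$, using the Shapley--Snow theorem if $|U|<m$. By \eqref{reg}, $\Lambda(LT)\sim\Lambda(T)$ and $|J|\ln T\le C\Lambda(T)$. This gives the upper bound of Theorem \ref{T:count}(i).

\emph{Convention \textup{(A)}.} For $j\in J$ let
\[
\eps_j=\frac{e^{\kappa(j)}}{2LT(1+\bar c(j))}\le\frac12 .
\]
With probability $\prod_{j\in J}\eps_j^{m-1}$ the lottery gives $\xi(j)\in(1-\eps_j)\pi^{*2}(j)+\eps_j\Delta_m$ for all $j\in J$. Fix such a value of the signal, and compare $\xi$ with $\pi^{*2}$ against the same $\pi^1$. On $\Omega_T$ we have $N_j\eps_j(1+\bar c(j))\le\frac12$. Hence, on $\Omega_T$, the likelihood ratio is at least $\prod_J(1-\eps_j)^{N_j}\ge2^{-|J|}$. Also $c(j,\mu,\xi(j))\ge c(j,\mu,\pi^{*2}(j))-\eps_j\bar c(j)$, so $\ln Z_T$ drops by at most $|J|/2$. Lemma \ref{L:occ} gives
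\[
R_T(\bar\sigma)\le(m-1)\Big(\Lambda(LT)+\sum_{j\in J}\ln(1+\bar c(j))\Big)+C|J|+C .
\]
The sum is $o(|J|\ln T)=o(\Lambda(T))$, which finishes the proof.
\end{proof}

For the lower bounds we average over a family of games and then pass to individual games, as in \cite{Ris}.

\begin{lemma}\label{L:BC}
Fix $\pi^2$. Let $(G_p)$ be games indexed by a finite measure space, each satisfying the hypothesis of Lemma \ref{L:reply}\textup{(ii)}. Let $f$ be nondecreasing, with $f(2T)\sim f(T)$ and $\liminf f(T)/\ln T>0$. Suppose that there are measurable functions $Y_T(p)\ge e^{-R_T(\pi^2;G_p)}$ with
\[
\int Y_T(p)\,dp\le e^{-(1-o(1))f(T)}.
\]
Then $\liminf R_T(\pi^2;G_p)/f(T)\ge1$ for almost every $p$.
\end{lemma}

\begin{proof}
Let $\eps>0$. For large $T$ the set $\{Y_T>e^{-(1-2\eps)f(T)}\}$ has measure at most $e^{-\eps f(T)}$. This is summable over $T=2^n$, so the Borel--Cantelli lemma gives the claim along powers of two. Lemma \ref{L:reply}(ii) extends it to all $T$.
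\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:finite}}]
It remains to prove (ii). Adding a constant to $c$ changes neither regrets nor selectors, so we allow costs of either sign. Then $(c,P)\mapsto A=e^cP$ is a diffeomorphism from the set of games onto $\A=(0,\infty)^{S\times U\times V\times S}$, and
\begin{equation}\label{path}
E^{\pi^1,\pi^2}[Z_TI_{\mathcal E}]=\sum_{h_T\in\mathcal E}\ \prod_{t<T}\mu_t(u_t)\nu_t(v_t)A(X_t,u_t,v_t,X_{t+1})
\end{equation}
for every set $\mathcal E$ of histories.

\emph{Step 1: coordinates.} For $B\in\A$ let $M_i(B)$ be the matrix with entries $\sum_jB(i,u,v,j)$, and let $\val M_i(B)$ be its value. For $r>0$ and $\phi\in(0,\infty)^S$ with $\phi(0)=1$, define the game
\[
A^{r,\phi,B}(i,u,v,j)=\frac{r\phi(i)}{\phi(j)}\,\frac{B(i,u,v,j)}{\val M_i(B)} .
\]
It satisfies $\T\phi=r\phi$. Its maximizing selectors at $i$ are the optimal strategies of player 2 in $M_i(B)$.

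Let $F=(F_i,F_i')_{i\in S}$, where $F_i\subset U$ and $F_i'\subset V$ are nonempty and of equal size, and put $d_F=\sum_i(|F_i|-1)$. Let $\A_F$ be the set of $B$ such that, for each $i$, the $F_i\times F_i'$ submatrix of $M_i(B)$ is nonsingular and $M_i(B)$ has optimal strategies with supports exactly $F_i$ and $F_i'$. These sets are semialgebraic, hence Borel. They cover almost all of $\A$, because the coordinates of the Shapley--Snow vectors are nonzero rational functions of the entries. For $B\in\A_F$ we have $d(A^{r,\phi,B})\le d_F$. We shall therefore prove, for almost every $B\in\A_F$, that
\begin{equation}\label{goal}
\liminf_{T\to\infty}\frac{R_T(\pi^2;A^{r,\phi,B})}{\ln T}\ge\frac{d_F}2 .
\end{equation}
By Lemma \ref{L:reply}(i) we may assume $d_F\ge1$.

\emph{Step 2: a family with a common twisted kernel.} Fix $r$, $\phi$ and $B\in\A_F$. For $\gamma\in(0,\infty)^{S\times U}$ write $(\gamma B)(i,u,v,j)=\gamma(i,u)B(i,u,v,j)$. Fix $n\ge2$ and let
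\[
\mathcal O=\{\gamma\in[1/n,n]^{S\times U}:\gamma B\in\A_F\},\qquad A_\gamma=A^{r,\phi,\gamma B}.
\]
For $\gamma\in\mathcal O$ let $q_\gamma(\cdot|i)$ be an optimal strategy of player 1 in $M_i(\gamma B)$ with support $F_i$. The numbers $x(i,u)=q_\gamma(u|i)\gamma(i,u)/\val M_i(\gamma B)$ satisfy
\[
\sum_{u\in F_i}x(i,u)M_i(B)(u,v)\le1\quad\forall v,\qquad\text{with equality for }v\in F_i' .
\]
By nonsingularity, $x$ does not depend on $\gamma$. Hence $q_\gamma(u|i)$ is proportional to $x(i,u)/\gamma(i,u)$, and
\begin{equation}\label{gauge}
q_\gamma(u|i)A_\gamma(i,u,v,j)=\frac{r\phi(i)}{\phi(j)}K(u,j|i,v),
\end{equation}
where $K(u,j|i,v)=x(i,u)B(i,u,v,j)$. The kernel $K$ is substochastic and independent of $\gamma$. Let $K'\ge K$ be its normalization to a stochastic kernel. Let $\mathbf Q$ be the law of the history when $v_t\sim\nu_t$ is drawn according to $\pi^2$ and then $(u_t,X_{t+1})\sim K'(\cdot|X_t,v_t)$. This law is also independent of $\gamma$.

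\emph{Step 3: the reply of player 1.} For each state $i$ draw a list of $T$ independent actions with law $q_\gamma(\cdot|i)$, and let player 1 use the $l$-th entry on the $l$-th visit to $i$. Each choice of lists is an admissible strategy for the first $T$ stages. Averaging over the lists reproduces the law of play under the stationary strategy $q_\gamma$.

Put $s_T=\sqrt{|S||U|T}$. Call the lists typical if, for all $i,u$ and $l\le T$, the number of occurrences of $u$ among the first $l$ entries of list $i$ is within $s_T$ of $lq_\gamma(u|i)$. By Kolmogorov's inequality this has probability at least $\frac12$. Let $N_{i,u}=\#\{t<T:X_t=i,\ u_t=u\}$. Typical lists force the play into
\[
\mathcal E_\gamma=\{|N_{i,u}-N_iq_\gamma(u|i)|\le s_T\ \ \forall i,u\}.
\]
Averaging over the typical lists, and using \eqref{path} and \eqref{gauge}, we obtain in the game $A_\gamma$
\[
e^{-R_T(\pi^2)}\le2r^{-T}E^{q_\gamma,\pi^2}[Z_TI_{\mathcal E_\gamma}]\le2\,\frac{\max\phi}{\min\phi}\,\mathbf Q(\mathcal E_\gamma).
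\]

Under $\mathbf Q$ each state is entered at each step with conditional probability at least $2\delta$, for some $\delta>0$. So $\mathbf Q(\min_iN_i<\delta T)$ is exponentially small in $T$. A history with $\min_iN_i\ge\delta T$ belongs to $\mathcal E_\gamma$ only if $q_\gamma$ lies in a ball of radius $CT^{-1/2}$ determined by that history. The formula $q_\gamma(u|i)\propto x(i,u)/\gamma(i,u)$ defines a smooth submersion from $(0,\infty)^{S\times U}$ onto a product of open simplices of total dimension $d_F$. Hence those $\gamma\in\mathcal O$ have volume at most $CT^{-d_F/2}$. By Fubini's theorem,
\[
\int_{\mathcal O}\mathbf Q(\mathcal E_\gamma)\,d\gamma\le CT^{-d_F/2}.
\]
Apply Lemma \ref{L:BC} and let $n\to\infty$. We conclude that \eqref{goal} holds at $\gamma B$ for almost every $\gamma$ with $\gamma B\in\A_F$.

\emph{Step 4: almost every game.} The regret $R_T(\pi^2;A^{r,\phi,B})$ is continuous in $(r,\phi,B)$, so \eqref{goal} is a Borel condition. For fixed $(r,\phi)$ let $\mathcal N$ be the set of $B\in\A_F$ where it fails. For every $B\in\A$ the set $\{\gamma:\gamma B\in\mathcal N\}$ is null: either it is empty, or the orbit of $B$ meets $\A_F$ and Step 3 applies. By Fubini's theorem $\gamma^{-1}\mathcal N$ is null for almost every $\gamma$, and so $\mathcal N$ is null. Consequently the triples $(r,\phi,B)$ for which $A^{r,\phi,B}$ violates (ii) lie in a null set.

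Finally, the map
\[
(r,\phi,B)\mapsto\big(A^{r,\phi,B},\ (\val M_i(B))_{i\in S}\big)
\]
is locally Lipschitz between open sets of the same dimension, so it sends null sets to null sets. It is onto $\A\times(0,\infty)^S$. Indeed, given $(A,y)$, take the eigenpair $(r,\phi)$ of $A$ and $B(i,u,v,j)=y_iA(i,u,v,j)\phi(j)/(r\phi(i))$. If $\mathcal B$ is the set of games violating (ii), then $\mathcal B\times(0,\infty)^S$ is therefore null, and so is $\mathcal B$.
\end{proof}

We turn to Theorem \ref{T:count}. Let $\eta$ be the probability on $S$ proportional to $e^{-\kappa(j)}(j+1)^{-2}$. Any game with bounded cost and $\eta/2\le P(\cdot|i,u,v)\le2\eta$ has margin $\kappa$, because for $\W=e^\kappa$ the series $P\W$ converges uniformly and $\overline\W$ is bounded. Below, $dp$ is the law of a family $p=(p_j)_{j\in S}$ of independent uniform points of $\Delta_k$.

\begin{lemma}\label{L:vol}
Let $\lambda>0$ and $\alpha\ge1$. Let $(X_t,z_t)_{t\ge0}$ be a process in $S\times\Delta_k$ whose law does not depend on $p$, with $X_1,X_2,\dots$ independent and of a common law at least $\eta/2$. Then
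\[
\int E\exp\Big(-\lambda\sum_{t<T}|z_t-p_{X_t}|^\alpha\Big)dp\le\exp\Big(-(1-o(1))\frac{k-1}\alpha\Lambda(T)\Big).
\]
\end{lemma}

\begin{proof}
For a fixed path the integral factorizes over $j\in S$, and each factor is at most one. If $N_j\ge1$, let $\bar z_j$ be the mean of $z_t$ over the visits to $j$. By convexity the $j$-th factor is at most
\[
\int e^{-\lambda N_j|\bar z_j-p_j|^\alpha}dp_j\le CN_j^{-(k-1)/\alpha}.
\]
Fix $\eps\in(0,1)$ and let $J=\{j:\kappa(j)\le(1-\eps)\ln T\}$. For $j\in J$ we have $j+1\le n(\ln T)\le(\ln T)^C$. So for large $T$ the count $N_j$ dominates a binomial variable with mean at least $2T^{1-\eps/2}e^{-\kappa(j)}\ge2T^{\eps/2}$. By Chernoff's bound, outside an event of probability at most $|J|\exp(-T^{\eps/2}/4)$ we have $N_j\ge T^{1-\eps/2}e^{-\kappa(j)}$ for all $j\in J$. For large $T$ the product of the factors is then at most
\[
\prod_{j\in J}\big(T^{1-\eps}e^{-\kappa(j)}\big)^{-(k-1)/\alpha}=\exp\Big(-\frac{k-1}\alpha\Lambda(T^{1-\eps})\Big).
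\]
The exceptional probability is negligible in comparison, since $\Lambda(T)\le(\ln T)^C$. Now use \eqref{reg} and let $\eps\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:count}}]
It remains to prove the converses. In both, player 1 imitates the mixed action of player 2, so his strategy does not depend on the unknown parameter.

(i) Choose continuous maps $u\mapsto e_u$ and $v\mapsto e_v$, from $U$ and $V$ to $\Delta_k$, whose ranges contain all the vertices. For $x\in\Delta_k$ and $|a|\le\frac14\min\{\eta(0),\eta(1)\}$ put
\begin{align*}
g_x(u,v)&=\langle e_u-x,\ e_v-x\rangle,\\
P_x(j|u,v)&=\eta(j)-a\,g_x(u,v)\big(I_{\{1\}}(j)-I_{\{0\}}(j)\big).
\end{align*}
Note that $|g_x|\le2$ and $|g_x-g_y|\le4|x-y|$. Let $\phi=1+I_{\{1\}}$, and let $G_p$ be the game with $c(i,u,v)=\ln\phi(i)$ and $P(\cdot|i,u,v)=P_{p_i}(\cdot|u,v)$. It has margin $\kappa$. With $r=1+\eta(1)<2$ we have
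\[
\sum_jP_x(j|u,v)\phi(j)=r-a\,g_x(u,v).
\]
Either player alone can make the mean of $g_x$ vanish. Hence $\T\phi=r\phi$, and $G_p$ has the value $\ln r$.

Let $z_t=\int e_v\,\nu_t(dv)$. Player 1 mixes $k$ fixed actions that are mapped to the vertices, with weights such that $\int e_u\,\mu_t(du)=z_t$. Define a law $\mathbf Q$ by giving $(u_t,v_t,X_{t+1})$ the conditional distribution
\[
\mu_t(du)\,\nu_t(dv)\,P_{z_t}(j|u,v)\,\phi(j)/r .
\]
Since $g_{z_t}$ has mean zero under $\mu_t\otimes\nu_t$, this is a probability with $j$-marginal $\eta\phi/r\ge\eta/2$. The law $\mathbf Q$ does not depend on $p$, so Lemma \ref{L:vol} applies to it. Write $\mathbf E$ for its expectation, and put
\[
\ell_t=\frac{P_{p_{X_t}}(X_{t+1}|u_t,v_t)}{P_{z_t}(X_{t+1}|u_t,v_t)},\qquad \delta_t=|z_t-p_{X_t}| .
\]
As $Z_T$ is within a factor 2 of $\prod_{t<T}\phi(X_{t+1})$, we have in $G_p$
\begin{equation}\label{rep}
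\frac12\,\mathbf E\prod_{t<T}\ell_t\le r^{-T}E[Z_T]\le2\,\mathbf E\prod_{t<T}\ell_t .
\end{equation}
Moreover, with $C$ depending only on $\eta$,
\begin{equation}\label{mom}
\mathbf E[\ell_t\,|\,h_t]=1-a\delta_t^2/r,\qquad|\ell_t-1|\le C|a|\delta_t .
\end{equation}

Take $a>0$ sufficiently small in terms of $\eps$ and $\eta$. Taylor's formula, \eqref{mom} and $r<2$ give
\[
\mathbf E[\ell_t^{1/\eps}\,|\,h_t]\le1-\frac{a\delta_t^2}{\eps r}+C_\eps a^2\delta_t^2\le\exp\Big(-\frac{a\delta_t^2}{2\eps}\Big).
\]
Therefore $\mathbf E\prod_{t<T}(\ell_te^{a\delta_t^2/2})^{1/\eps}\le1$. By \eqref{rep} and H\"older's inequality,
\[
e^{-R_T(\pi^2;G_p)}\le Y_T(p):=2\Big(\mathbf E\exp\Big(-\frac a{2(1-\eps)}\sum_{t<T}\delta_t^2\Big)\Big)^{1-\eps}.
\]
By Jensen's inequality and Lemma \ref{L:vol} with $\alpha=2$, the hypothesis of Lemma \ref{L:BC} holds with $f=(1-\eps)\frac{k-1}2\Lambda$. So almost every $G_p$ has the required property.

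(ii) Now $k=m$. Let $e_v$ be the $v$-th vertex of $\Delta_m$. Let $G_p$ have $P(\cdot|i,u,v)=\eta$ and
\[
c(i,u,v)=2-|u-p_i|^{\eps-1}\langle u-p_i,\ e_v-p_i\rangle,
\]
with $c(i,p_i,v)=2$. This cost is continuous and takes values in $[0,4]$. The mixed actions $\mu=\delta_{p_i}$ and $\nu=p_i$ each make $c(i,\mu,\nu)$ equal to 2. So $\T1=e^2$, and the game has the value 2.

Let player 1 use the pure action $u_t=\nu_t$. The law of play does not depend on $p$, and $c_t=2-|\nu_t-p_{X_t}|^{1+\eps}$. Hence
\[
e^{-R_T(\pi^2;G_p)}\le E\exp\Big(-\sum_{t<T}|\nu_t-p_{X_t}|^{1+\eps}\Big).
\]
Lemmas \ref{L:vol} and \ref{L:BC} give $\liminf R_T/\Lambda(T)\ge(m-1)/(1+\eps)$ for almost every $p$. Since $1/(1+\eps)\ge1-\eps$, this completes the proof.
\end{proof}

The first of these families also shows that player 1 has no universal strategy.

\begin{proposition}\label{P:min}
Let $|S|\ge2$. There are $\delta>0$ and two games, with the same cost $c(i)$ and the same value $\rho^*$, such that for every $\pi^1\in\Pi^1_{ad}$ one has $\sup_{\pi^2}\mathscr J^{\pi^1,\pi^2}(i)\ge\rho^*+\delta$ in at least one of them.
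\end{proposition}

\begin{proof}
Use the games of part (i) above, for any regular $\kappa$, with $a<0$ and $|a|$ small. Take $p_j\equiv x$ and $p_j\equiv y$, where $x,y$ are distinct vertices. Let player 2 imitate player 1, so that both mixed actions have mean $z_t=\int e_u\,\mu_t(du)$. Then \eqref{rep} and \eqref{mom} hold with the same $\mathbf Q$ in the two games, and $\mathbf E[\ln\ell_t\,|\,h_t]\ge|a|\delta_t^2/2$. By Jensen's inequality,
\[
\ln E[Z_T]\ge T\rho^*-\ln2+\frac{|a|}2\,\mathbf E\sum_{t<T}\delta_t^2 .
\]
Add these inequalities for the two games and use $|z-x|^2+|z-y|^2\ge1$. The claim follows with $\delta=|a|/4$.
\end{proof}

\section{Example}

\begin{example}
The state $i\in\{0,1,\dots\}$ is the size of a population, and each player has two actions. In each period the individuals survive independently with probability $s(i,u,v)\le\bar s$, where $0<\bar s<1$. An independent Poisson number of immigrants then arrives, with mean $\lambda(i,u,v)\in(0,\bar\lambda]$. The cost may be unbounded. We assume that
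\[
0\le c(i,u,v)\le\hat p\,i+c_0,\qquad a:=\ln(1/\bar s)-\hat p>0 .
\]
Player 2 knows none of $s$, $\lambda$, $c$ or their bounds. Her urn strategy is simple to describe once both actions have been used at the current state. If they have been used $n_1$ and $n_2$ times, she plays $v$ with probability $(n_v+\frac12)/(n_1+n_2+1)$.
\end{example}

\begin{proposition}
In this model,
\[
\limsup_{T\to\infty}\frac{R_T(\sigma)}{(\ln T)^2}\le\frac1{4a}\ \text{ under \textup{(R)}},\qquad
\limsup_{T\to\infty}\frac{R_T(\bar\sigma)}{(\ln T)^2}\le\frac1{2a}\ \text{ under \textup{(A)}}.
\]
\end{proposition}

\begin{proof}
All transition probabilities are positive. For $\W(i)=e^{wi}$ with $w>0$,
\[
\overline\W(i)\le e^{c_0+\bar\lambda(e^w-1)}\,e^{\hat pi}(1-\bar s+\bar se^w)^i=Ce^{-a_wi}\W(i),
\]
where $a_w=-\hat p-\ln(\bar s+(1-\bar s)e^{-w})$. We have $a_w\to a$ as $w\to\infty$. So for large $w$ Assumption \ref{A} holds, and $\kappa(i)=a_wi$ is a regular margin with $\Lambda(T)\sim(\ln T)^2/(2a_w)$. Apply Theorem \ref{T:count} with $k=m=2$ and let $w\to\infty$.
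\end{proof}

\section{Conclusion}

Under the risk-sensitive average criterion, knowledge of the game does not improve the growth rate that the maximizer can guarantee. Over $T$ stages it is worth $\frac12d(G)\ln T$ in almost every finite game with realized costs. On a countable state space its worst-case worth is determined by the Lyapunov margin. In both settings, strategies that estimate the model cannot improve on guessing to first order. These guarantees concern the expected exponential payoff and may be carried by rare plays; they say nothing about almost sure average payoffs.

Two points remain open under convention (A). For finite $U$ our results place the optimal worst-case constant between $(k-1)/2$ and $m-1$ without determining it. We also do not know whether the constant $m-1$ can be attained without the public signal.

\end{document}
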